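# Lifted Covers versus Surrogate-Knapsack Cuts: A Constant-Factor Guarantee and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare surrogate-knapsack (S-K) cuts with lifted cover inequalities, allowing both up-lifting and down-lifting in the latter. We consider zero-one programs with nonnegative knapsack rows in which each item fits by itself, and we minimize the nonnegative cost of the items left out. We prove that sequentially lifted covers of the individual rows give a bound within a factor 47 of the bound given by all facets of all surrogate knapsack polytopes. For one row, the bound is within this factor of the integer optimum. The required cuts can be found in polynomial time. The lifting order matters: for one row with $n$ items, the customary up-down-up order has worst-case ratio $\Theta(\log^* n)$. Up-lifting alone has ratio $\Omega(n)$, and so does any fixed number of rounds of S-K cuts. For exact solution the comparison can be reversed. For every $k\ge2$ we give knapsack problems with weights at most $22k$ whose gap is closed by one S-K cut, while branching on variables with all sequentially lifted covers needs $2^{(1-1/k)n}/n^{O(k^2)}$ nodes.

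**Keywords:** lifted cover inequalities, sequential lifting, surrogate-knapsack cuts, knapsack polytope, integrality ratio, branch-and-cut

## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of items with weights $0<a_j\le a_0$, and let

$$\mathrm{KP}=\mathrm{conv}\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\le a_0\Big\}.\tag{1}$$

Two classical devices produce cuts for KP. One starts from a minimal cover and lifts the remaining variables [1, 2, 14]. The resulting *lifted cover inequalities* (LCIs) have been part of zero-one solvers since Crowder, Johnson and Padberg [8]. The other surrogates the row with the bounds $x_j\le1$ and rounds. For multipliers $u_0,u_j\ge0$ this gives the *surrogate-knapsack cut*

$$\sum_{j\in N}\lfloor u_0a_j+u_j\rfloor x_j\le\Big\lfloor u_0a_0+\sum_{j\in N}u_j\Big\rfloor \tag{2}$$

of Glover, Sherali and Lee [9], a Chvátal-Gomory cut of rank one.

The experiments in [9] suggest that S-K cuts are at least competitive with LCIs. That paper also shows that surrogating several rows can yield facets that no single row supplies, and it proposes applying the cuts recursively. However, its one-row example of a facet missed by ordinary lifting is recovered once down-lifting is allowed [9, Remark 7]. This leaves open how the two devices compare when lifting is used in full.

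We measure strength by the objective

$$\text{minimize}\ \sum_{j\in N}d_j(1-x_j),\qquad d\ge0.\tag{3}$$

Over KP, this is the minimum knapsack problem. The *ratio* of a family of cuts is the integer optimum divided by the linear programming (LP) bound obtained with the whole family. For one row with at most $n$ items, we obtain the following worst-case ratios. Here $\log^*n$ is the number of times $\log_2$ must be applied to bring $n$ down to at most 1.

| Cuts added | Worst-case ratio |
|---|---|
| LCIs, any lifting order | at most 47 (Theorem 1) |
| LCIs, up-down-up order | $\Theta(\log^*n)$ (Theorem 2) |
| Minimal covers lifted upward only | $\Omega(n)$ (Theorem 3) |
| $t$ rounds of S-K cuts | $\Omega(n/(t+1))$ (Theorem 3) |

Theorem 1 is the main result, and it also holds for several nonnegative rows. Up to the factor 47, the LCIs of the individual rows match all cuts from all surrogates of those rows. Theorem 4 goes the other way: one S-K cut can save almost complete enumeration, even when all LCIs are free.

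Approximation guarantees are known for a different family. Carr et al. [5] obtain ratio 2 with their knapsack cover inequalities, whose coefficients are truncated weights and which in general are not LCIs. Bodur et al. [4] show that these inequalities, taken row by row, approximate the closure under all surrogates within a factor 2. The last step of our proof of Theorem 1 follows these two papers. Bienstock et al. [3] show that the ratio remains unbounded with inequalities of bounded pitch, or with a fixed number of Chvátal-Gomory rounds. The last line of the table is a quantitative form of the latter fact, included for comparison.

We know of no earlier constant guarantee for LCIs. The difficulty is that a lifting coefficient cannot be prescribed. It depends on all earlier coefficients, and computing a general LCI is NP-hard [6]. Gu, Nemhauser and Savelsbergh [11] and Hunsaker and Tovey [12] proved exponential lower bounds for branch-and-cut with lifted covers. To our knowledge, those results concern up-lifting only.

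Section 2 shows how a lifting step inherits its coefficient from earlier ones. Section 3 develops the separation procedure and proves Theorem 1. Section 4 treats restricted lifting orders and recursive S-K cuts. Section 5 gives the exponential separation, and Section 6 concludes.

## 2. Sequential lifting

We write $a(S)=\sum_{j\in S}a_j$, and similarly for other vectors. Partition $N$ into $C$, $N_0$ and $N_1$, where $|C|\ge2$ and $C$ is a minimal cover for the capacity $a_0-a(N_1)$. Fix $x_j=0$ on $N_0$ and $x_j=1$ on $N_1$, and start from $\sum_{j\in C}x_j\le|C|-1$. Release the fixed variables one at a time, giving each its strongest valid coefficient $\alpha_j$. Releasing a variable of $N_0$ is *up-lifting*, and releasing one of $N_1$ is *down-lifting*. An item may be up-lifted only if it fits in the current capacity. The final inequality is an LCI.

The following description of the process is convenient. Let $\ell$ be a lightest item of $C$. At any stage, the *inside* set $I$ consists of $C-\ell$ and the items down-lifted so far. The *outside* set $O$ consists of $\ell$ and the items up-lifted so far. The current capacity is $a(I)+\sigma$, where the slack $\sigma$ never changes and satisfies $0\le\sigma<a_\ell$. With $z_j=1-x_j$, the current inequality is

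$$\sum_{j\in I\cup O}\alpha_jx_j\le\alpha(I),\qquad\text{or equivalently}\qquad\sum_{j\in I\cup O}\alpha_jz_j\ge\alpha(O).\tag{4}$$

Its validity says that, for all $R\subseteq O$ and $Q\subseteq I$,

$$a(R)\le a(Q)+\sigma\quad\Longrightarrow\quad\alpha(R)\le\alpha(Q).\tag{5}$$

The next coefficient is given by

$$\begin{aligned}\text{up-lifting:}\quad&\alpha_j=\min\{\alpha(Q)-\alpha(R):\ a(R)+a_j\le a(Q)+\sigma\},\\ \text{down-lifting:}\quad&\alpha_j=\max\{\alpha(R)-\alpha(Q):\ a(R)\le a(Q)+a_j+\sigma\}.\end{aligned}\tag{6}$$

All coefficients are nonnegative integers. Once all of $N_1$ has been released, every remaining item fits, and up-lifting these items only strengthens (4).

**Example 1.** Take $13x_1+11x_2+11x_3+10x_4\le32$ from [9], with $C=\{2,3\}$, $N_0=\{4\}$ and $N_1=\{1\}$. Then $\sigma=8$. Up-lifting item 4 gives $\alpha_4=1$. Down-lifting item 1 then gives $\alpha_1=2$, and hence the facet $2x_1+x_2+x_3+x_4\le3$.

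Call $\alpha_j/a_j$ the *rate* of item $j$. A heavy item inherits its rate from the light items on the opposite side. The proof uses exchanges of the kind in [1, 2].

**Lemma 1.** *Let $\mu>\sigma$ and $0<e\le E$.*

*(a) Suppose that all inside items have weight at most $\mu$ and rate in $[e,E]$. Then an up-lifted item $j$ receives $e(a_j-\mu)<\alpha_j\le E(a_j+\mu)$.*

*(b) A down-lifted item $j$ always receives $\alpha_j\le\alpha(O)$. Suppose that all outside items have weight at most $\mu$ and rate in $[e,E]$. Then $\alpha_j\le E(a_j+\mu)$. If also $a_j\le a(O)$, then $\alpha_j>e(a_j-\mu)$.*

**Proof:** (a) For the upper bound, take $R=\emptyset$ and a minimal $Q$ with $a(Q)\ge a_j-\sigma$. For the lower bound, let $(R,Q)$ attain the minimum in (6). Applying (5) to $R$ and $Q-Q'$ gives

$$\alpha_j\ge\alpha(Q')\quad\text{for every }Q'\subseteq Q\text{ with }a(Q')\le a_j.\tag{7}$$

Choose such a $Q'$ maximal. If $Q'\ne Q$, then $a(Q')>a_j-\mu$. If $Q'=Q$, then $a(Q')\ge a_j-\sigma>a_j-\mu$.

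(b) The first claim is immediate from (6). Let $(R,Q)$ attain the maximum. Let $R'$ be a minimal subset of $R$ with $a(R')\ge a_j$, or let $R'=R$ if there is none. Applying (5) to $R-R'$ and $Q$ gives $\alpha_j\le\alpha(R')$, and $a(R')<a_j+\mu$. For the lower bound, take $Q=\emptyset$ and a maximal $R\subseteq O$ with $a(R)\le a_j$. □

Up-lifting does not change $I$, and down-lifting does not change $O$. Hence the errors in Lemma 1 do not accumulate within a run of steps of one kind. They can grow only when the direction changes.

## 3. A separation procedure with a constant guarantee

We first build a partial LCI whose coefficients are roughly proportional to the weights. A *band* of a set $S$ consists of its items with weight in $(u/2,u]$, for some $u>0$. If one band exceeds the capacity, it supplies a suitable cover. Otherwise the weights spread over many scales. We can then afford to skip several scales at each change of direction, which keeps the total error bounded.

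**Lemma 2.** *Let $B>0$ be a capacity, and let $S$ be a set of at most $n$ items, each of weight at most $B$. Suppose that some band of $S$ weighs more than $B$, or that $a(S)\ge14B$. Then there are a lifting sequence within $S$, which releases all variables that it fixes at one, and a number $0<e\le n^2/B$ with the following properties.*

*(i) Every item in $I\cup O$ has rate in $[e,8e]$.*

*(ii) If further items $j$ with $\max_{i\in S}a_i\le a_j\le B$ are then up-lifted, their rates also lie in $[e,8e]$.*

*In the first case the sequence consists of the cover alone.*

**Proof:** *Case 1: some band weighs more than $B$.* Take a minimal cover $C$ in this band. Let $u$ be its largest weight, and put $e=1/(2u)$. The rates in $C$ lie in $[1/u,2/u]$. For an item as in (ii), Lemma 1(a) gives

$$a_j/u-1<\alpha_j\le4a_j/u.$$

Since $a_j\ge u$ and $\alpha_j$ is an integer, $\alpha_j\ge\max\{1,a_j/u-1\}\ge a_j/(2u)$. Also $B<a(C)\le nu$, so $e\le n^2/B$.

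*Case 2: no band weighs more than $B$.* Let $\mu_0$ be the largest weight in $S$. Discard the items heavier than $\mu_0/8$, which form three bands. The remaining set $S_1$ weighs at least $11B$. Put $B_1=B$, and perform the following steps for $t=1,2,\dots$, always scanning items in nonincreasing order of weight.

*Step 1.* If a band of $S_t$ weighs more than $B_t$, take a minimal cover $C$ for capacity $B_t$ in that band. Put $T=t$ and stop.

*Step 2.* Let $\mu_t$ be the largest weight in $S_t$. Let $I_t$ be the longest initial segment with $a(I_t)\le B_t-\mu_t$. Put $B_{t+1}=B_t-a(I_t)$, so that $\mu_t\le B_{t+1}<2\mu_t$.

*Step 3.* Discard the remaining items heavier than $2^{-(t+2)}$ times the least weight in $I_t$. Let $O_t$ be the shortest initial segment of the rest with $a(O_t)\ge\mu_t$.

*Step 4.* Discard the remaining items heavier than $2^{-(t+2)}$ times the least weight in $O_t$. The rest is $S_{t+1}$.

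We check that the items never run out. We have $\mu_1\le B_1/8$. For $t\ge2$ we have $\mu_t\le\mu_{t-1}/64\le B_t/64$. Thus $I_t\neq\emptyset$ and $a(O_t)<2\mu_t\le B_t/4$. Moreover, $B_2<B/4$, and $B_{t+1}<B_t/32$ for $t\ge2$. Steps 3 and 4 each discard at most $t+2$ bands, each weighing at most $B_t$. Round $t$ therefore uses weight at most $(2t+5.25)B_t$, and all rounds together use less than

$$7.25B+\frac B4\sum_{t\ge2}(2t+5.25)\,32^{2-t}<10B.$$

So weight at least $B$ always remains. Each round removes an item, and hence the procedure stops.

Now fix $I_1\cup\dots\cup I_{T-1}$ at one, which leaves capacity $B_T$, and start from $C$. For $t=T-1,\dots,1$, up-lift $O_t$ and then down-lift $I_t$.

When $O_t$ is up-lifted, the capacity is $B_{t+1}\ge\mu_t$, so its items fit. When $I_t$ is down-lifted, $a(O)\ge\mu_t$, so the lower bound in Lemma 1(b) applies. In both runs, Steps 3 and 4 allow us to use Lemma 1 with $\mu\le2^{-(t+2)}a_j$. Each run thus widens the interval of rates from $[e',E']$ to at most

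$$\big[\,e'(1-2^{-(t+2)}),\ E'(1+2^{-(t+2)})\,\big].$$

For the items in (ii), Lemma 1(a) applies with $\mu=\mu_0/8\le a_j/8$.

The initial interval is $[1/u,2/u]$, where $u$ is the largest weight in $C$. We have $\ln\frac{1+\xi}{1-\xi}\le2.02\,\xi$ for $0\le\xi\le1/8$. The endpoints of the final interval therefore have quotient at most

$$2\exp\Big(2.02\Big(\frac18+2\sum_{t\ge1}2^{-(t+2)}\Big)\Big)<8.$$

Let $e$ be its lower endpoint. Then $e\le1/u$, and $B\le a(S_T)\le nB_T<n^2u$. □

Next, we choose the capacity and the items from the point that is to be separated.

**Lemma 3.** *Let $x\in[0,1]^n$, $z=1-x$ and $0<\tau<1$. Put $H=\{j:z_j<\tau\}$, and suppose that $D=a(H)-a_0>0$. For rational data one can construct in polynomial time an LCI, with coefficients at most $8n^4$, with the following property. If $x$ satisfies this LCI, then, with $K=44$,*

$$\sum_{j\in H}\min\{1,Ka_j/D\}\,z_j\ge1-2\tau.\tag{8}$$

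**Proof:** Number the items of $H$ as $1,\dots,h$ in nondecreasing order of weight. Let $k$ be the least index with $a_1+\dots+a_k\ge D$. Then $k<h$, because $a_h\le a_0$.

*Case 1: $a_{k+1}>D/K$.* The set $C=\{k,\dots,h\}$ is a minimal cover for $a_0$. Any up-lifting of it implies $z(C)\ge1$. Hence $\sum_{j=k+1}^hz_j\ge1-\tau$, which gives (8).

*Case 2: $a_{k+1}\le D/K$.* Put $P=\{1,\dots,k+1\}$ and $F=H-P$. Fixing $F$ at one leaves the capacity $B=a(P)-D$, where

$$a_{k+1}\le B<2a_{k+1}\le D/22.$$

Let $S$ be the shortest initial segment of $P$ with $a(S)\ge14B$, and put $G=P-S$. Since $a(S)<15B$,

$$a(G)>D-14B>16D/44>8B.\tag{9}$$

Perform the sequence of Lemma 2 in $S$. Then up-lift $G$, down-lift $F$, and finally up-lift all other items.

Consider the moment after $G$ has been up-lifted, and put $\beta=\alpha(O)$. By Lemma 2 and (9), we have $\beta\ge e\,a(G)$ and $\alpha(I)\le8eB\le\beta$. Every outside item has weight at most $a_{k+1}$. Lemma 1(b) and (9) therefore give, for each $j\in F$,

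$$\alpha_j\le\min\{\beta,16ea_j\}\le\beta\min\{1,Ka_j/D\}.\tag{10}$$

The completed LCI implies (4) as it stands after $F$ has been down-lifted. In that inequality, the items outside $F$ belong to $H$ and have total coefficient at most $2\beta$. Consequently

$$\beta\le2\tau\beta+\sum_{j\in F}\alpha_jz_j,$$

and (8) follows from (10).

Finally, $\beta\le8e\,a(P)\le8enB\le8n^3$. The right-hand side $\alpha(I)$ never exceeds $n\beta\le8n^4$, and neither does any coefficient. Each problem (6) is thus a knapsack problem with polynomially bounded integer profits, which dynamic programming solves in polynomial time (compare [15]). □

Now consider $m$ rows $\sum_ja_{ij}x_j\le a_{i0}$, where $0\le a_{ij}\le a_{i0}$. The LCIs of a row are taken on its support. For $\lambda\ge0$, let $\mathrm{KP}(\lambda)$ be the convex hull of the zero-one points satisfying the surrogate constraint $\sum_i\lambda_i\sum_ja_{ij}x_j\le\sum_i\lambda_ia_{i0}$. Every S-K cut of every surrogate is valid for some $\mathrm{KP}(\lambda)$.

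**Theorem 1.** *Let the rows be as above. Given $x\in[0,1]^n$, define*

$$x'_j=\max\{0,\ 1-47(1-x_j)\}.$$

*For rational data one can construct in polynomial time at most one LCI for each row, such that if $x$ satisfies these LCIs, then $x'\in\mathrm{KP}(\lambda)$ for every $\lambda\ge0$.*

*Consequently, for every objective (3), the minimum over $\bigcap_{\lambda\ge0}\mathrm{KP}(\lambda)$ is at most 47 times the LP bound given by the LCIs of the individual rows. For one row, the ratio of the LCIs is at most 47.*

**Proof:** Put $\tau=1/(K+3)=1/47$ and $H=\{j:z_j<\tau\}$. Let $y_j=(K+3)z_j$ for $j\in H$. Then $x'_j=1-y_j$ on $H$, and $x'_j=0$ elsewhere. Let $D_i=\max\{0,\sum_{j\in H}a_{ij}-a_{i0}\}$, and apply Lemma 3 to each row with $D_i>0$. If $x$ satisfies the resulting LCIs, then (8) gives

$$\sum_{j\in H}\min\{a_{ij},D_i/K\}\,y_j\ge D_i+D_i/K\qquad\text{for all }i.$$

Fix $\lambda\ge0$. Put $D=\sum_i\lambda_iD_i$ and $w_j=\sum_i\lambda_i\min\{a_{ij},D_i/K\}$. Then

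$$w_j\le D/K,\qquad w_j\le\sum_i\lambda_ia_{ij},\qquad\sum_{j\in H}w_jy_j\ge D+D/K.$$

Given $\pi\ge0$, minimize $\sum_{j\in H}\pi_jv_j$ over $v\in[0,1]^H$ subject to $\sum_{j\in H}w_jv_j\ge D+D/K$. The point $y$ is feasible, and an optimal vertex has at most one fractional coordinate. The set $R$ of its unit coordinates therefore satisfies $w(R)\ge D$ and $\pi(R)\le\sum_{j\in H}\pi_jy_j$.

The surrogate weight of $H$ exceeds the surrogate capacity by at most $D$. Hence $H-R$ is feasible for the surrogate constraint, and $\pi(H-R)\ge\pi x'$. This holds for every $\pi\ge0$, and $\mathrm{KP}(\lambda)$ is down-closed in the nonnegative orthant. Thus $x'\in\mathrm{KP}(\lambda)$. The remaining claims follow from $1-x'_j\le47(1-x_j)$. □

**Remark 1.** The point $x'$ satisfies every inequality valid for a single row, including the knapsack cover inequalities. Any ratio proved for those inequalities on a class of zero-one covering problems therefore holds for LCIs, multiplied by 47.

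## 4. Restricted lifting orders and recursive S-K cuts

An LCI has the *up-down-up order* if it first up-lifts part of $N_0$, then down-lifts all of $N_1$, and then up-lifts the rest. This is the order recommended in [10]. The procedure of Section 3 may change direction more often. We now show that these three runs do not suffice for a constant ratio, although they come close.

**Theorem 2.** *For one row with at most $n$ items and objective (3), the worst-case ratio of the LCIs with the up-down-up order is $\Theta(\log^*n)$.*

**Proof:** *Upper bound.* Put $L=3\log^*n+4$ and $K=17L$. We obtain (8), for this $K$, from an LCI with the required order. The proof of Theorem 1 then gives ratio at most $K+3$.

Case 1 of Lemma 3 is unchanged. In Case 2, keep $F$ and $B$, and put $s=D/K\ge a_{k+1}$. Divide items $1,\dots,k$ into $L$ consecutive blocks, ending block $i$ when the running weight first reaches $17is$. Each block weighs more than $16s$. Let $s_i$ be the largest weight in block $i$, and put $q_i=s/s_i\ge1$.

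We claim that, for some $2\le i\le L-2$, block $i$ has a band weighing more than $2s_{i+2}$. Otherwise each such block meets more than $8q_{i+2}$ of the intervals $(2^{-r-1}s_i,2^{-r}s_i]$, $r=0,1,\dots$. Its least weight is then at most $2^{1-8q_{i+2}}s_i$, and so $q_{i-1}\ge2^{q_{i+2}}$. Iterating this $\log^*n+1$ times from $q_L\ge1$ gives $q_1>n$. But block 1 has more than $q_1$ items, a contradiction.

Choose such an $i$. Fix $F$ at one. Then fix items of block $i+2$ at one until the remaining capacity $B'$ lies in $[s_{i+2},2s_{i+2})$. This is possible because $s_{i+2}\le B<2s$. Apply Case 1 of Lemma 2 to block $i$ with capacity $B'$, and up-lift block $i+1$. At this point

$$\beta=\alpha(O)\ge16es,\qquad\alpha(I)\le8eB'\le\beta.$$

Down-lift all the items fixed at one. By Lemma 1(b), each receives at most $\min\{\beta,16ea_j\}\le\beta\min\{1,Ka_j/D\}$. After the remaining items are up-lifted, (8) follows as before.

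*Lower bound.* Let $p\ge20$ be an integer. Define $T_0=p$ and $T_i=T_{i-1}+2^{T_{i-1}}$. There are $2p$ blocks of *small* items. For each integer $t\in(T_{i-1},T_i]$, block $i$ has $2^{t-T_{i-1}}$ items of weight $2^{-t}$. Each weight class of block $i$ thus has total weight $2^{-T_{i-1}}$, and each block has total weight 1.

Add two *large* items $g,g'$ of weight $p^2$, and put $a_0=p^2+p$. Let $d_g=0$ and $d_{g'}=p$, and let $d_j=a_j$ for small items. Then $\log^*n=O(p)$, and the integer optimum is at least $p$. The point

$$z_g=1,\qquad z_{g'}=1/p,\qquad z_j=20/p\ \text{ for small }j$$

satisfies the knapsack constraint and costs 41. We show that it satisfies every LCI with the up-down-up order.

Consider a completed LCI. Put $\Delta=\alpha(O)-\alpha_g$, and let $A$ be the total coefficient of the small items. By (4), it suffices to prove $A\ge p\Delta/20$, and we may assume $\Delta\ge1$.

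Exactly one large item, say $h$, is inside. By (5), the other large item has coefficient at most $\alpha_h$, and the small outside items have total coefficient at most $\alpha_h$. Hence $\Delta\le\alpha_h$.

Suppose first that $h\in C$, so that $\Delta=1$. Packing $g'$ together with all small items of positive coefficient would violate (4). These small items must therefore weigh more than $p$, and so $A>p$.

Now suppose that $h\in N_1$. Let $O_1$ be the outside set after the first up-lifting run. Both $C$ and $O_1$ consist of small items, and $\Delta\le\alpha_h\le\alpha(O_1)$. We claim that

$$\text{some }R\subseteq O_1\text{ has }a(R)\le4\text{ and }\alpha(R)\ge\alpha(O_1)/2.\tag{11}$$

Given (11), note that the small inside items of the completed LCI weigh $p-\sigma>p-1$. They contain at least $p/10$ disjoint groups of weight at least 4. By (5), each group has coefficient at least $\alpha(R)$. Thus $A\ge p\Delta/20$, as required.

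To prove (11), let $s$ be the largest weight in $C$. Any one or two items of $O_1$ lighter than $s$ together weigh at most $s$. By (5) and integrality, all such items have total coefficient at most 1.

For a power of two $w$ with $s\le w<a(C)$, some number $\nu(w)$ of the heaviest items of $C$ weigh exactly $w$. Every $j\in O_1$ with $a_j\ge s$ has $\alpha_j=\nu(a_j)$. This is clear for $j=\ell$. For the other items, (6) gives $\alpha_j\le\nu(a_j)$. A maximal $Q'$ in (7) exceeds $a_j$ when one more item of $C$ is added, this item being $\ell$ if $Q'=Q$. Hence $|Q'|\ge\nu(a_j)$, which gives the reverse inequality.

Let the largest weight $w^*$ in $O_1$ belong to block $i$. Let $R$ consist of $\ell$ and the items of $O_1$ in blocks $i$, $i+1$ and $i+2$, so that $a(R)\le4$. Put $\omega=2^{-T_{i+2}}$. The items of $O_1-R$ weigh at most $\omega/2$ each. If $s>\omega/2$, then $\alpha(O_1-R)\le1\le\alpha(R)$, and (11) holds.

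Otherwise, every weight class met by $C$ has total weight at most $\omega$. Let $u$ be the least weight among the $\nu(\omega)$ heaviest items of $C$. Then $\nu(w)\le w/u$ for $w\le\omega$, and so

$$\alpha(O_1-R)\le2p/u+1.$$

Put $r=2p+T_i+2$. The items of $C$ heavier than $2^{-r}u$ weigh at most $(r+1)\omega$ in total. This is at most $w^*/2$, because $w^*\ge2^{-T_i}$ and $r+1\le3T_i+3\le2^{T_{i+2}-T_i-1}$. Therefore

$$\alpha(R)\ge\nu(w^*)\ge\frac{w^*}2\cdot\frac{2^r}u\ge\frac{2^{2p+1}}u\ge\alpha(O_1-R).$$

This proves (11). The ratio is at least $p/41=\Omega(\log^*n)$. □

Without down-lifting, or with rounding in place of lifting, the ratio is much worse. Let a *round* add all Chvátal-Gomory cuts of the current relaxation. Then $t$ rounds include all S-K cuts obtained by $t$ levels of recursion.

**Theorem 3.** *For every $p\ge2$ there is a knapsack with $2p+2$ items and an objective (3) with the following properties.*

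*(a) The family of all valid inequalities $\sum_{j\in C}x_j+\sum_{j\notin C}\alpha_jx_j\le|C|-1$, with $C$ a minimal cover for $a_0$ and $\alpha\ge0$, has ratio at least $p/3$.*

*(b) After $t$ rounds, the ratio is at least $p/(3t+3)$.*

**Proof:** Use the preceding instance, with the small items replaced by $2p$ items of weight and cost 1. The integer optimum is $p$. Let

$$Z_t=\{z\in[0,1]^n:\ z_g=1,\ z_j\ge(t+1)/p\text{ for }j\ne g\}.$$

For $t<p$, the least point of $Z_t$ costs $3t+3$. For $t\ge p$, assertion (b) is trivial. All of $Z_0$ satisfies the knapsack constraint.

(a) A minimal cover is either $\{g,g'\}$, or one large item with $p+1$ unit items. In both cases, validity forces coefficient 0 on the unit items outside $C$, and coefficient at most 1 on both large items. The least point of $Z_0$ has $x_g+x_{g'}\le1$ and $(p+1)(1-1/p)\le p$, so it satisfies the inequality.

(b) We show by induction, in the manner of [7], that $Z_t$ survives $t$ rounds. Write a cut of round $t+1$ as $\pi z\ge\pi_0$ with integer data, so that $\pi z>\pi_0-1$ on $Z_t$. Put $J=\{j\ne g:\pi_j>0\}$ and $\pi_0'=\pi_0-\pi(N-J)$.

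If $\pi_0'\le0$, the cut holds on $Z_{t+1}$. Otherwise, packing exactly $J$ violates the cut and is therefore infeasible. Hence $\pi(J)\ge|J|>p$. Since $\frac{t+1}p\pi(J)>\pi_0'-1$, we obtain $\frac{t+2}p\pi(J)>\pi_0'$. So the cut again holds on $Z_{t+1}$. □

**Example 2.** One LCI closes the gap in this instance. Fix $g'$ at one, and take $p+1$ unit items as the cover. Up-lift the other unit items, down-lift $g'$, and up-lift $g$. The result is $\sum_{j\ne g,g'}x_j+p(x_g+x_{g'})\le2p$, which bounds the cost below by $p$.

## 5. One S-K cut against all lifted covers

A constant ratio does not imply that the remaining gap is easy to close. The obstruction is that lifting cannot distinguish finely between similar weights.

**Lemma 4.** *If all weights lie in $[w,4w/3)$ for some $w>0$, then every LCI has $\alpha_j\le3$ for all $j\notin N_1$.*

**Proof:** Any two items outweigh any single item. By (6), an up-lifted coefficient is therefore at most the total coefficient of any two inside items. This settles the case $|C|\ge3$.

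Let $|C|=2$. Before the first down-lifting step, $\alpha(I)=1$ and all coefficients are at most 1. That step raises the capacity to less than $4w$, so at most three items fit and the new right-hand side is at most 3. There are now two inside items with total coefficient at most 3, and they bound all later up-lifted coefficients. □

Fix integers $k\ge2$ and $p\ge1$, and put $c_t=10k+t$ for $t=1,\dots,k$. Take $2p$ items of weight $2c_t$ for each $t$, so that $n=2kp$. Consider the problem

$$\max\Big\{\sum_ja_jx_j:\ \sum_ja_jx_j\le a_0,\ x\in\{0,1\}^n\Big\},\qquad a_0=\tfrac12a(N)+1.\tag{12}$$

As in Jeroslow's example [13], the weights are even and the capacity is odd. The optimum is $a_0-1$. It is attained by every *balanced* solution, meaning one that packs exactly $p$ items of each class.

A *branch-and-cut tree* branches on single variables and uses all LCIs at every node. It may close a node only if the LP there is infeasible or has value less than $a_0$, the optimum plus one. This covers LCIs generated locally. Each of them is the restriction of a global LCI, obtained by down-lifting the variables fixed at one and then up-lifting those fixed at zero.

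**Theorem 4.** *The S-K cut (2) with $u_0=1/2$ and all $u_j=0$ makes the LP bound of (12) equal to its optimum. Every branch-and-cut tree for (12) has at least $2^{(1-1/k)n}/(n+1)^{12k^2}$ leaves.*

**Proof:** The cut is equivalent to $\sum_ja_jx_j\le a_0-1$, which proves the first claim.

Consider a leaf and a balanced solution $x^0$ in it. Call a class *mixed* if its free variables include at least $11k$ ones and at least $11k$ zeros of $x^0$. We show that at most one class is mixed.

Suppose that classes $s$ and $t$ are both mixed. Choose a set $U_s$ of $2c_t$ free items of class $s$, and a set $U_t$ of $2c_s$ free items of class $t$. Make the choice so that $x^0$ packs half of each set. Put $U=U_s\cup U_t$.

Let $X$ be the set of zero-one points of weight $a_0-1$ that agree with $x^0$ outside $U$. The set $X$ is closed under complementing on $U$. It contains every point that packs half of $U_s$ and half of $U_t$. It also contains the point that packs all of $U_s$ and none of $U_t$.

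Let $\bar x$ equal $1/2$ on $U$ and $x^0$ elsewhere. Obtain $x^*$ by adding $1/a(U)$ to each coordinate of $\bar x$ in $U$. The point $x^*$ respects the fixings of the leaf and has weight and value $a_0$. Since the leaf is closed, $x^*$ violates some LCI.

Let $\delta/2$ be the slack of this LCI at $\bar x$, so that $\delta$ is a nonnegative integer. Let $\theta=\max_{j\in U}\alpha_j$. The violation gives $\delta/2<\alpha(U)/a(U)$, and hence

$$\theta>10k\delta.$$

The slacks of two complementary points of $X$ sum to $\delta$, so every point of $X$ has slack in $[0,\delta]$. It follows that coefficients within $U_s$ differ by at most $\delta$, that the same holds within $U_t$, and that $|\alpha(U_s)-\alpha(U_t)|\le\delta$. We claim that

$$\alpha_j>6+\delta\qquad\text{for all }j\in U.\tag{13}$$

If $\delta=0$, the coefficients on $U_s$ and $U_t$ are positive integers $\theta_s$ and $\theta_t$ with $c_t\theta_s=c_s\theta_t$. Since $\gcd(c_s,c_t)<k$, both exceed 10.

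If $\delta\ge1$, then $\theta>20\delta$. By symmetry, let $\theta$ be attained in $U_s$. All coefficients in $U_s$ then exceed $19\delta$. The average coefficient in $U_t$ exceeds $\frac{10}{11}\cdot19\delta-\delta>16\delta$, so all coefficients in $U_t$ exceed $15\delta$. This proves (13).

By Lemma 4 and (13), $U\subseteq N_1$. We have $a(N_1)\le a_0$, and $x^0$ omits weight $4c_sc_t$ from $U$. Thus $x^0$ packs weight at least $4c_sc_t-1$ outside $N_1$, and in particular at least two such items. Replace two of them by an unpacked item of $U$. The solution remains feasible. By Lemma 4 and (13), the left-hand side of the LCI increases by more than $\delta$. This contradicts the validity of the LCI.

Hence at most one class is mixed. An unmixed class has at most $2(n+1)^{11k}$ possible patterns on its free variables. Each leaf therefore contains at most $k\,2^{n/k}\big(2(n+1)^{11k}\big)^k$ balanced solutions. There are $\binom{2p}{p}^k\ge2^n/(n+1)^k$ balanced solutions in all, and each lies in some leaf. Dividing, and using $k2^k\le(n+1)^k$, gives the bound. □

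**Example 3.** For $k=2$, the two weights 42 and 44 already force $2^{n/2}/n^{O(1)}$ nodes. For $k$ of order $n^{1/3}$, the bound becomes $2^{n-O(n^{2/3}\log n)}$.

**Remark 2.** The common factor 2 can be removed from the data. Add one item of weight $20k+1$ and profit $20k-1$, keeping $a_0$ unchanged. Then the weights have greatest common divisor 1, and so do the profits. The S-K cut with $u_0=1/2$ still closes the gap. The lower bound is proved as before, with the new variable equal to zero in all balanced solutions.

## 6. Conclusion

Rounding and lifting have different worst-case strengths. For covering objectives, the lifted covers of individual nonnegative rows capture all cuts from all surrogates of those rows within a constant factor. No fixed number of rounds of S-K cuts does this, even for one row. The guarantee depends on down-lifting, and the up-down-up order loses a factor of order $\log^*n$. On the other hand, one S-K cut can close a gap that defeats all lifted covers combined with any subexponential amount of branching on variables.

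We have not tried to optimize the constant 47, and its best value is open. We also do not know whether some fixed number of changes of lifting direction gives a constant ratio. The corresponding questions for the profit-maximizing objective and for multiple choice constraints are not treated here.
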